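# Two Horizons Suffice: Reverse Value Iteration for a Fixed Policy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reverse Value Iteration carries a reward backward one horizon at a time, and may need more than $H=1/(1-\gamma)$ horizons. We show that, for evaluating a fixed policy, two horizons suffice after preprocessing. Given a policy with $n$ states and $m$ transitions, a randomized algorithm spends $\tilde O(m+n/\varepsilon^2)$ time and gives each state two labels of size $\tilde O(1/\varepsilon^2)$. Changing a reward, or reading a value, then requires scanning one label. For any nonnegative reward function chosen independently of the algorithm's random choices, all values are with high probability correct to within $\varepsilon$ times the largest value. The dependence on $H$ is polylogarithmic, and nothing is assumed about the transitions. We also prove that the table of a policy's values for all start states and all goals has polylogarithmic approximate rank. Finally, we show that labels this short cannot exist for optimal values, or for all rewards simultaneously.

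## 1. INTRODUCTION

A value function summarizes the long-term consequences of behavior, so one reward can affect values arbitrarily far away. Dynamic programming carries this information by local backups. Much of the work on planning seeks to carry it with less waste.

Zang, Irani and Isbell [23] proposed Reverse Value Iteration (RVI). It starts at the terminal states, visits their ancestors horizon by horizon, and stops where values stop changing. Ideally its cost reflects only the region in which values are significant. Their experiments show that nondeterminism, high connectivity and a large discount factor each erode this advantage, because states reappear in many horizons.

All three difficulties arise even when the policy is fixed. In this paper we remove them in that setting. We place a layer of *hubs* between rewards and values. A reward is backed up to a few hubs, and a value is backed up from a few hubs. Here "a few" means $\varepsilon^{-2}$ times a polylogarithm, for every Markov chain. The hubs do not depend on the rewards and can be built in nearly linear time (Theorem 2).

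The guarantee has four restrictions. The policy is fixed, rewards are nonnegative, error is measured against the largest value, and rewards may not depend on the random choices in the construction. In particular, we do not obtain a faster algorithm for finding an optimal policy.

We first review related work and introduce notation. We then describe the algorithm, prove its accuracy, and bound its complexity. We close with consequences for goal-conditioned values and with two lower bounds.

## 2. RELATED WORK

The main ways to evaluate a policy quickly are backward propagation, stored simulations, and fast linear solvers.

Backward propagation includes RVI, prioritized sweeping [17], and reverse push for PageRank [2]. It can be combined with forward simulation [16]. The general bounds for these methods depend polynomially on $H$.

Stored simulations give short labels if only their endpoints are kept [11]. The error is then relative to $H$ times the largest reward, which can exceed the largest value by a factor of $H$. Keeping whole trajectories [3] avoids this loss but stores about $H$ steps per trajectory.

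Directed Laplacian solvers [7, 1] evaluate a policy to high accuracy in nearly linear time. That time is paid again for each reward function. Their sparse factorizations are preconditioners with spectral guarantees. The closest precedent we know for our labels is the sketch of all-pairs commute times in [8], which extends the resistance sketch of [20]. Commute times are symmetric, whereas values depend on the direction of travel. We use both the solvers and this sketching argument as subroutines.

Several other ideas are borrowed. Hub labels come from shortest paths [6], and the records of a random order were used for graph sketches by Cohen [5]. Factoring a chain at its successive maxima is classical [13]. Sharing simulations between start states resembles Wilson's algorithm [22]. Skipping parts of a walk with precomputed exit distributions was used to sample spanning trees of undirected graphs [15, 19].

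Our contributions are an order of the states that makes both labels short (Lemma 2), and a skipping rule that makes every directed chain cheap to simulate (Lemma 7).

## 3. PROBLEM STATEMENT AND NOTATION

Fix an MDP with $n\ge2$ states, a discount factor $\gamma<1$, and a stationary policy $\pi$. Let $Q(s,s')=\gamma\Pr(s'\mid s,\pi)$, with zero rows at terminal states. Let $m$ be $n$ plus the number of nonzeros of $Q$. We use only that $Q\ge0$ and that its row sums are at most $\gamma$.

For expected one-step rewards $r\ge0$, the value function is
$$V=Gr,\qquad G=(I-Q)^{-1}.$$
We write $M$ for any positive upper bound on $\|V\|_\infty$.

A *walk* moves according to $Q$ and stops with the remaining probability. Thus $G(s,v)$ is the expected number of visits to $v$ by a walk from $s$. Let $h(s,v)$ be the probability of at least one visit. Then
$$G(s,v)=h(s,v)G(v,v),\qquad r(v)G(v,v)\le V(v)\le M.\tag{1}$$

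The *catchment* of $v$ is $c(v)=\sum_s h(s,v)\in[1,n]$. Put $x(v)=\sum_sG(s,v)=c(v)G(v,v)$. As a row vector, $x$ satisfies $x=\mathbf 1+xQ$. Hence
$$\hat Q(v,u)=x(u)Q(u,v)/x(v)$$
has row sums below one. It defines the *reverse walk*, which appears only in the analysis.

We count arithmetic operations on reals. The precision is $\varepsilon\in(0,1]$, and $\tilde O$ hides powers of $\log(nH/\varepsilon)$. "With high probability" means with probability at least $1-n^{-\kappa}$, for any constant $\kappa$ chosen in advance.

We rely on three published facts.

**Solver** [7, 8, 1]. For such a matrix $Q$, a vector $f$ and $\zeta\in(0,1)$, either $Gf$ or $G^{\top}f$ can be computed with entrywise error $\zeta\|f\|_\infty$ in time $m\operatorname{polylog}(nH/\zeta)$, with high probability.

**Projection** [14]. For $N$ given vectors, a scaled random sign matrix with $O(\delta^{-2}\log N)$ rows preserves every inner product $\langle a,b\rangle$ to within $\delta\|a\|_2\|b\|_2$, except with probability polynomially small in $N$.

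**Bernstein's inequality** [4]. Call a random variable $\xi\ge0$ *$b$-light* if $E\xi^p\le p!\,b^{p-1}E\xi$ for all integers $p\ge2$. Any variable with values in $[0,b]$ is $b$-light. If $X$ is a sum of independent $b$-light variables and $EX\le\mu$, then
$$\Pr(|X-EX|\ge t)\le2\exp\left(-\frac{t^2}{4b\mu+2bt}\right).\tag{2}$$

## 4. TWO-HORIZON REVERSE VALUE ITERATION

Consider a corridor in which the agent always moves right. RVI passes a reward through every state to its left. Now order the states at random, and call a state a *record* of a walk if it is higher than everything visited before it. The starting state counts as a record.

The highest state between $s$ and $v$ is a record when walking right from $s$, and also when walking left from $v$. It can therefore relay the reward at $v$ to $s$. Each direction has only $O(\log n)$ records in expectation.

A random order fails when many routes merge. If all other states lead directly to $v$, then on average half of them are higher than $v$, and each must be told separately about its reward. We therefore order states by approximate catchment first, and randomize only within ties.

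An *excursion* from $w$ is a walk from $w$, cut just before it first visits a higher state. That higher state, if there is one, is its *successor*. Algorithm 1 stores $K$ excursions from every state, and these excursions are the hubs. We set $K=\Theta(\varepsilon^{-2}\log n)$, with a sufficiently large constant. The parameter $L=\Theta(\log^2n)$ is fixed in Lemma 1.

---

**Algorithm 1** Build labels

**Require:** matrix $Q$, precision $\varepsilon$

1. Compute $\tilde g(v)$ and $\tilde c(v)$ within a factor of two of $G(v,v)$ and $c(v)$.
2. Order the states by increasing *class* $\lfloor\log_2\tilde c(v)\rfloor$, and uniformly at random within each class.
3. For every state $w$ and $k\le K$, simulate an independent excursion $e(w,k)$.
4. For every $s$ and $k$, put $e(s,k)$ in $\texttt{out}(s)$. If it has a successor $w$, add $e(w,k)$, and continue in this way.
5. For every excursion $e$ and state $v$ on it, count the visits to $v$. Round the count to an adjacent multiple of $\tilde g(v)$, independently and without bias. Call the result $W(e,v)$. If it is positive, store $(e,W(e,v))$ in $\texttt{in}(v)$.

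---

Given rewards, define
$$y(e)=\sum_vW(e,v)r(v),\qquad \tilde V(s)=\frac1K\sum_{e\in\texttt{out}(s)}y(e).\tag{3}$$
When $r(v)$ changes, we update $y$ by scanning $\texttt{in}(v)$. To read $\tilde V(s)$, we scan $\texttt{out}(s)$.

To obtain the whole value function, Algorithm 2 propagates backward and, like RVI, stops at small values. Untouched entries are implicitly zero.

---

**Algorithm 2** Two-horizon RVI

**Require:** labels, a list of the nonzero rewards, bound $M$

1. *First horizon.* For every $v$ with $r(v)>0$ and every hub $e$ in $\texttt{in}(v)$, add $W(e,v)r(v)$ to $y(e)$.
2. *Second horizon.* For every hub with $y(e)\ge\varepsilon M/(4L)$, add $y(e)/K$ to the value of each $s$ with $e\in\texttt{out}(s)$.

---

The second step uses a parent table obtained by inverting the lists $\texttt{out}(s)$.

## 5. ACCURACY PROPERTIES

We first bound the number of records and then prove that the estimates are accurate. In this section we assume that line 1 of Algorithm 1 has succeeded.

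### 5.1 Counting Records

**LEMMA 1.** *There is $L=O(\log^2n)$ such that, with high probability, the order has the following property. For the forward or reverse walk from any state, the number $R$ of records satisfies $Ee^R\le e^L$, and hence $ER\le L$.*

**PROOF.** Fix a walk and a class. List the distinct states of that class in order of first visit. The $j$th is higher than its predecessors with probability $1/j$, and these events are independent. Only such states can be records. There are at most $\log_2n+3$ classes, so averaging over the order gives
$$Ee^R\le\prod_{j\le n}\left(1+\frac{e-1}{j}\right)^{\log_2n+3}\le e^{L_0},$$
where $L_0=2(\log_2n+3)(1+\ln n)$.

Now average over the walk, and apply Markov's inequality to each of the $2n$ choices of start and direction. This proves the claim with $L=L_0+(\kappa+2)\ln n$. □

Call such an order *good*. Let $A(s,w)$ be the probability that $w$ is a record of the walk from $s$. Let $B(w,v)$ be the expected number of visits to $v$ in an excursion from $w$.

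**LEMMA 2.** *We have $G=AB$. For a good order,*
$$\sum_wA(s,w)\le L,\qquad \sum_wB(w,v)\le8L\,G(v,v).$$

**PROOF.** Cutting a walk at its records divides it into excursions. The strong Markov property gives $G=AB$. The first inequality is Lemma 1.

The entry $B(w,v)$ is the total $Q$-weight of paths from $w$ to $v$ that never go above $w$. Reversing these paths shows that $B(w,v)x(w)/x(v)$ is the expected number of visits to $w$ by the reverse walk from $v$ before it goes above $w$.

Let $\hat A(v,w)$ be the probability that $w$ is a record of that reverse walk. Closed paths have the same weight in both directions, so this expected number is at most $\hat A(v,w)G(w,w)$. Thus
$$\frac{B(w,v)}{G(v,v)}\le\hat A(v,w)\frac{c(v)}{c(w)}.$$

If $\hat A(v,w)>0$, the class of $w$ is at least that of $v$. Then $c(v)\le2\tilde c(v)\le4\tilde c(w)\le8c(w)$. Sum over $w$ and apply Lemma 1 to the reverse walk. □

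### 5.2 Accuracy Guarantee

The following consequence of Kac's moment formula is standard [10].

**LEMMA 3.** *Let $f\ge0$ be a function on states. If the expected sum of $f$ along a walk is at most $b$ from every start, then that sum is $b$-light.*

**PROOF.** Let $Z_t$ be the sum from time $t$ onward, and let $s_t$ be the state at time $t$. Then $Z_t^p-Z_{t+1}^p\le pf(s_t)Z_t^{p-1}$. Summing over $t$ and using the Markov property gives
$$EZ_0^p\le p\,(EZ_0)\max_sE_sZ_0^{p-1}.$$
The claim follows by induction on $p$. □

**THEOREM 1.** *With high probability, all labels built by Algorithm 1 have $O(\varepsilon^{-2}\log^3n)$ entries, regardless of $\gamma$. For each $r\ge0$ chosen independently of the construction, with high probability $\|\tilde V-V\|_\infty\le\varepsilon M/2$, and Algorithm 2 has error at most $\varepsilon M$. Its second horizon makes an expected $O(\varepsilon^{-3}\log^3n\cdot\|V\|_1/M)$ additions.*

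**PROOF.** Fix a good order. For given $s$ and $k$, line 4 selects excursions with increasing starting states. Each is independent of those selected before it, so their concatenation is distributed exactly as a walk from $s$. For fixed $s$, these $K$ walks are independent.

*Label sizes.* By Lemma 1, $Ee^{|\texttt{out}(s)|}\le e^{KL}$. Hence $|\texttt{out}(s)|\le2KL$ except with probability $e^{-KL}$.

An excursion from $w$ enters $\texttt{in}(v)$ with probability at most $B(w,v)/\tilde g(v)$, independently of other excursions. By Lemma 2, the expected size of $\texttt{in}(v)$ is at most $16KL$. By (2), its size is at most $32KL$ with high probability.

*Accuracy.* Before rounding, the estimate (3) is the average reward of $K$ independent walks from $s$. Its mean is $V(s)$, and its terms are $(M/K)$-light by Lemma 3. By (2), its error exceeds $\varepsilon M/4$ with probability at most $2e^{-\Omega(K\varepsilon^2)}$.

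Condition on excursions for which this error is at most $\varepsilon M/4$. The random part of the rounded estimate is a sum of independent variables, each equal to zero or $r(v)\tilde g(v)/K$. By (1), each is at most $2M/K$. Their total mean is at most $2M$. By (2), rounding adds more than $\varepsilon M/4$ to the error with probability at most $2e^{-\Omega(K\varepsilon^2)}$. A union bound covers all states.

*Algorithm 2.* The omitted hubs contribute at most $(2KL/K)\cdot\varepsilon M/(4L)=\varepsilon M/2$ to any value. Each addition accounts for at least $\varepsilon M/(4KL)$ of $\|\tilde V\|_1$. For every order the estimate is unbiased, so $E\|\tilde V\|_1=\|V\|_1$. □

## 6. COMPLEXITY

The labels are short, but the excursions that produce them may be long. We first identify this cost and then remove it.

### 6.1 The Cost of Simulation

The next lemma uses the sketching argument of [20, 8].

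**LEMMA 4.** *All entries $G(v,v)$ and $c(v)$ can be estimated within a factor of two in time $\tilde O(m)$, with high probability.*

**PROOF.** One solve gives $x'$ with $\|x'-x\|_\infty\le1/(10n)$. Since $x(I-Q)=\mathbf 1$, we have $x'(I-Q)\ge0$. Thus $\Lambda=\operatorname{diag}(x')(I-Q)$ has nonpositive off-diagonal entries and nonnegative row and column sums.

Its symmetric part is therefore a graph Laplacian plus a nonnegative diagonal. This can be written explicitly as $C^\top C$, where $C$ has $O(m)$ nonzeros. For $z=\Lambda^{-1}\mathbf 1_v$,
$$\|Cz\|_2^2=z^\top\Lambda z=z(v)=G(v,v)/x'(v).$$

Take a projection $\Pi$ with $O(\log n)$ rows, and compute $\Pi C\Lambda^{-1}$ with that many solves. Its column norms estimate all these quantities to within ten percent. They are at least $1/(2n)$, so inverse-polynomial solver error suffices. Finally, use $c(v)=x(v)/G(v,v)$. □

**LEMMA 5.** *With high probability, Algorithm 1 takes time $\tilde O(m+\varepsilon^{-2}\operatorname{tr}G)$.*

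**PROOF.** For a good order, the expected total length of the excursions is $K\sum_{w,v}B(w,v)\le8KL\operatorname{tr}G$. By (1), the expected length of any walk is at most $\operatorname{tr}G$. Lemma 3, applied to walks stopped on going above $w$, shows that each excursion length is $(\operatorname{tr}G)$-light. Now apply (2). Each step can be sampled in $O(\log n)$ time, and Lemma 4 and Theorem 1 bound the other work. □

### 6.2 Removing Traps

The trace can be as large as $nH$, because a walk can revisit the same region many times. We construct a chain that skips these revisits.

Let $\lambda=\lceil C_0\ln(nH)\rceil$ for a sufficiently large constant $C_0$. Put $\eta=\lambda^{-3}$ and $\theta=\lambda^{-2}$. Independently give each state a *level* in $\{0,1,\dots\}$, with
$$q_i:=\Pr(\text{level}>i)=\tfrac12(1-\eta)^i.$$
These levels are unrelated to the order in Algorithm 1. With high probability none exceeds $\lambda^4$, and otherwise we abandon the attempt.

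Let $\beta(v,w)$ be the probability that a walk from $v$ visits $w$ before any state of higher level than $w$. A *basin* of $w$ is a set $Z_w$ satisfying
$$\{v:\beta(v,w)\ge\theta\}\subseteq Z_w\subseteq\{v:\beta(v,w)\ge\theta/16\}.\tag{4}$$
It contains $w$ and no state of higher level.

**LEMMA 6.** *With high probability, basins for all states can be found in time $\tilde O(m)$, and each state lies in $O(\lambda^7)$ of them. The computation for level $i$ depends only on $Q$, the set of states at level $i$, the set above level $i$, and fresh randomness.*

**PROOF.** Fix a walk from $v$. Let $N$ count its distinct level-$i$ states before the first higher level. A state of level at least $i$ is at level exactly $i$ with probability at most $1/2$. Hence $E(3/2)^N\le2$. Averaging over the walk, Jensen's and Markov's inequalities show that, with high probability,
$$\sum_{w\text{ at level }i}\beta(v,w)\le\lambda\quad\text{for all }v\text{ and all }i\le\lambda^4.$$
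Together with (4), this bounds the number of basins containing $v$.

Let $G_i$ be the matrix $G$ for the restriction of $Q$ to levels at most $i$. For $w$ at level $i$, we have $\beta(v,w)=G_i(v,w)/G_i(w,w)$. Replace the denominator by its estimate from Lemma 4, and call the result $\beta'$. For any set of level-$i$ states $w$, one solve gives the sum of $\beta'(v,w)$ over that set for every $v$, with error at most $\theta/16$.

We recover the large entries by group testing [9]. Hash the level-$i$ states independently into $\lceil64\lambda/\theta\rceil$ buckets. Compute the sum for each bucket, and for the two parts into which each bit of the state index splits it. For each $v$ and bucket, choosing the larger part at every bit spells out a candidate. Repeat $O(\log n)$ times. Put $v$ in $Z_w$ if $w$ is a level-$i$ candidate for $v$ and its computed bucket sum is at least $\theta/4$ in every repetition.

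For a given pair $(v,w)$, the other states in the bucket contribute at most $\theta/16$ with probability at least $1/2$. With high probability, every pair has such a repetition. If $\beta(v,w)\ge\theta$, then $\beta'(v,w)\ge\theta/2$, so that repetition identifies $w$, and all tests accept it. If $w$ is accepted, that repetition shows $\beta'(v,w)\ge\theta/8$. This proves (4). There are polylogarithmically many solves in total. □

Define the *checkpoints* of a walk as follows. Time zero is a checkpoint. After a checkpoint at $w$, the next is the first time the walk is outside $Z_w$. The states at checkpoints form a Markov chain. Let $J$ be its matrix, whose row sums are at most $\gamma$.

**LEMMA 7.** *With probability at least $1/2$, $\operatorname{tr}(I-J)^{-1}=O(n\lambda^2)$.*

**PROOF.** For the analysis, replace any incorrectly computed basin by the left side of (4). This changes nothing with high probability, and preserves the dependence stated in Lemma 6.

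Let $T(w)$ be the expected number of checkpoints on a walk from $w$ before it reaches a higher level. Cut a walk of $J$ whenever its level exceeds all earlier levels. Each state starts at most one piece. The expected number of visits to $v$ is therefore at most the sum, over $w$, of the expected visits to $v$ in a piece started at $w$. Summing over $v$ gives
$$\operatorname{tr}(I-J)^{-1}\le\sum_wT(w).\tag{5}$$

Put $D_i=\lambda/q_i$. We will show that, conditioned on $w$ having level $j\le\lambda^4$, the expectation of $T(w)$ is $O(D_j)$. Consider a walk from $w$, cut before it exceeds level $j$. Expectations below are over the walk, the other levels, and the basins.

*Segments.* An *$i$-segment* starts at a checkpoint of level at most $i$ whose preceding checkpoint, if any, is above level $i$. It ends just before the walk next visits a level above $i$, or when the walk ends. That next visit is a checkpoint, since basins contain no higher levels.

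The $i$-segments are determined by the walk and by the levels and basins of states above level $i$. Given this information, each remaining state independently has level $i$ with probability
$$p_i=\Pr(\text{level}=i\mid\text{level}\le i),\qquad i<j.$$
We have $\sum_ip_i\le2$, and $p_iD_i\le4\eta\lambda$ for $i\ge1$.

The *size* of a segment is its number of distinct states. Let $S_i$ be the expected total size of the $i$-segments. Let $N_i$ be the expected number of level-$i$ checkpoints.

*Large segments are negligible.* Fix the uncut walk, and let $t$ be its length. From a given time, the probability of seeing more than $D_i$ distinct states without exceeding level $i$ is at most $(1-q_i)^{D_i-1}\le2e^{-\lambda}$. Hence the probability that some $i$-segment, for some $i\le j$, has size above $D_i$ is at most $2t(\lambda^4+1)e^{-\lambda}$.

Whenever we use the size bound below, the quantity being bounded is at most $2t^3$. Since $Et^4\le24H^4$, exceptions contribute at most $\lambda^{-4}$ to its expectation when $C_0$ is large.

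*Repeats are rare.* Call a level-$i$ checkpoint a *repeat* if its state was already a checkpoint in the same $i$-segment. After leaving $Z_u$, the walk returns to $u$ before a higher level with probability less than $\theta$, by (4). The expected number of repeats at level $i$ is therefore at most $\theta N_i$.

For $i<j$, the other level-$i$ checkpoints have expected number at most $p_iS_i$. At level $j$, they are $w$ and the other distinct level-$j$ states met before a higher level. Their expected number is at most two. Thus
$$N_i\le2p_iS_i\quad(i<j),\qquad N_j\le4.\tag{6}$$
This settles $j=0$. For $j\ge1$, each $(j-1)$-segment follows a different level-$j$ checkpoint, so $S_{j-1}\le4D_j+1$.

*Splitting nearly preserves total size.* Let $1\le i<j$. Consider an $i$-segment of size $D$, and suppose $k$ of its states have level $i$. It contains at most one initial $(i-1)$-segment, and at most one after each level-$i$ checkpoint.

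- If $k=0$, their total size is $D$.
- If $k=1$, the level-$i$ state $u$ is uniform among the $D$ states. The initial segment precedes the first visit to $u$. The segment after its last checkpoint follows the last visit to $u$. The number of distinct states before the first visit is uniform on $\{0,\dots,D-1\}$, and so is the number after the last visit. These two segments thus have expected total size at most $D-1$. Each repeat adds one segment of size at most $D$.
- If $k\ge2$, the total size is at most $(k+1)D\le D+k(k-1)D$, plus $D$ for each repeat.

Since $E[k(k-1)]\le(p_iD)^2$, summing over segments and using (6) gives
$$S_{i-1}\le\bigl(1+(p_iD_i)^2\bigr)S_i+\theta D_iN_i+\lambda^{-4}\le(1+24\lambda^{-4})S_i+\lambda^{-4}.$$
There are at most $\lambda^4$ such steps, so $S_i=O(D_j)$ for every $i<j$. By (6), $\sum_iN_i=O(D_j)$, as claimed.

Finally, $\Pr(\text{level}=j)D_j$ equals $\lambda$ for $j=0$ and is at most $2\eta\lambda$ otherwise. States of level at most $\lambda^4$ therefore contribute $O(n\lambda^2)$ in expectation to the right side of (5). With high probability there are no other states. Markov's inequality completes the proof. □

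### 6.3 The Complete Algorithm

**THEOREM 2.** *For every fixed policy, with high probability, labels of size $\tilde O(\varepsilon^{-2})$ can be built in time $\tilde O(m+n/\varepsilon^2)$. They support the following operations.*

1. *Changing one reward, or reading one value, takes time $\tilde O(\varepsilon^{-2})$.*
2. *Given $M\ge\|V\|_\infty$, Algorithm 2 produces all values in expected time*
$$\tilde O\left(\frac{|\operatorname{supp}r|}{\varepsilon^2}+\frac{\|V\|_1}{\varepsilon^3M}\right).$$
*The expectation is over the stored excursions and their rounding.*

*For each $r\ge0$ chosen independently of the construction, with high probability all errors are at most $\varepsilon\|V\|_\infty$ in part 1 and at most $\varepsilon M$ in part 2.*

**PROOF.** Find basins by Lemma 6. Let $F(w,v)$ be the expected number of visits to $v$ by a walk from $w$ before it leaves $Z_w$. The strong Markov property gives
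$$V=Fr+JV.$$

Row $w$ of $F$ requires one solve restricted to $Z_w$. Multiplying it by the transitions leaving $Z_w$ gives row $w$ of $J$. Each state lies in $O(\lambda^7)$ basins. Hence the total time is $\tilde O(m)$, the matrix $J$ has $\tilde O(m)$ nonzeros, and every column of $F$ has $O(\lambda^7)$ nonzeros.

To account for solver error, subtract an error bound from each computed entry and clip at zero. This gives $0\le F'\le F$ and $0\le J'\le J$, with entrywise errors at most $\zeta=\varepsilon/(4nH)$. For $V'=(I-J')^{-1}F'r$,
$$V-V'=(I-J')^{-1}\bigl((F-F')r+(J-J')V\bigr).$$
Since $0\le r\le V$, every entry of this difference lies between zero and $2nH\zeta\|V\|_\infty=\varepsilon\|V\|_\infty/2$.

Make $O(\log n)$ independent attempts. Estimate $\operatorname{tr}(I-J')^{-1}$ for each by Lemma 4, and keep the smallest. By Lemma 7 and $J'\le J$, its trace is $O(n\lambda^2)$ with high probability.

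Run Algorithm 1 on $J'$ with precision $\varepsilon/2$. By Lemma 5, this takes time $\tilde O(m+n/\varepsilon^2)$. Replace its matrix $W$ by $WF'$, which enlarges each list $\texttt{in}(v)$ by a factor of $O(\lambda^7)$ over the bound in Theorem 1. The remaining claims follow from Theorem 1, applied with precision $\varepsilon/2$ to $J'$ and the rewards $F'r$. □

By a union bound, the guarantee holds throughout any polynomially long sequence of nonnegative reward functions fixed in advance.

## 7. ANALYSIS

The cost in Theorem 2 does not depend on how often the policy revisits states or how widely its trajectories spread. Catchments handle merging, sampling handles spreading, and basins handle revisits. We now draw one structural consequence and identify two limits.

The discounted value of first reaching a goal $g$ from $s$ is $h(s,g)$. Taking $r=\mathbf 1_g$ gives $h(s,g)=V(s)/V(g)$ and $\|V\|_\infty=V(g)$. Theorem 2 therefore provides all $n^2$ goal values, to additive error $O(\varepsilon)$, with nearly linear preprocessing and $\tilde O(\varepsilon^{-2})$ time per lookup.

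Goal-conditioned values are often modeled as inner products of state features and goal features [18, 21]. For a fixed policy, few features always suffice.

**THEOREM 3.** *For every fixed policy and every $\gamma<1$, there are vectors $\phi(s),\psi(g)$ of dimension $O(\varepsilon^{-2}\log^5n)$ such that*
$$|\langle\phi(s),\psi(g)\rangle-h(s,g)|\le\varepsilon\quad\text{for all }s,g.$$

**PROOF.** Choose a good order. By Lemma 2, $h(s,g)$ is the inner product of $A(s,\cdot)$ and $B(\cdot,g)/G(g,g)$. Both vectors have entries in $[0,1]$, so their squared lengths are at most $L$ and $8L$. Project these $2n$ vectors with $\delta=\varepsilon/(\sqrt8L)$. □

The limits follow from counting arguments of the kind used for distance labels [12].

**THEOREM 4.** *The following bounds hold in the worst case over $n$-state instances.*

1. *If labels of $s$ and $g$ determine the optimal discounted value of reaching $g$ from $s$ to within $1/4$, they need $\Omega(\sqrt n)$ bits. This holds for deterministic MDPs with two actions.*
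2. *A representation of a fixed policy that determines $V$ to within $\|V\|_\infty/20$ for all $r\ge0$ simultaneously needs $\Omega(n^2)$ bits in total.*

**PROOF.** For part 1, take any binary $k\times k$ matrix. Build $k$ corridors of length $k$, together with $k$ goals and a terminal state. At position $j$ of corridor $i$, one action continues along the corridor, terminating at its end. The other reaches goal $j$ if entry $(i,j)$ is one, and terminates otherwise.

With $\gamma=1-1/(4k)$, the optimal value of goal $j$ from entrance $i$ is zero or at least $3/4$, according to that entry. The $2k$ labels of entrances and goals thus determine $k^2$ bits, while $n=k^2+k+1$.

For part 2, let $k$ be even. Random choice gives a family of $2^{\Omega(k)}$ subsets of $k$ targets, each of size $k/2$, with pairwise intersections at most $3k/8$. Let each of $k$ sources move uniformly into its own arbitrarily chosen member of the family. Targets then terminate. Set $\gamma=1/2$.

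When $r$ is the indicator of a member, $\|V\|_\infty=1$. A source has value $1/2$ if it uses that member, and at most $3/8$ otherwise. The representation therefore determines all $k$ choices, which requires $\Omega(k^2)$ bits. □

## 8. CONCLUSION

Backward propagation is slow when a reward must pass through many horizons. We proved that, for a fixed policy, nearly linear preprocessing reduces their number to two. Nonnegative rewards chosen independently of the preprocessing can then be changed, and values read to within $\varepsilon\|V\|_\infty$, in time $\tilde O(\varepsilon^{-2})$.

These results are theoretical. We have run no experiments, and the logarithmic powers in Section 6.2 are large. Algorithm 1 alone is much simpler, and is already nearly linear when revisits are few.

Theorem 4 rules out equally short labels for optimal values. It leaves open whether our labels can be maintained cheaply while a policy is being improved.

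## 9. REFERENCES

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. In *SODA*, 2019.

[2] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, and S.-H. Teng. Local computation of PageRank contributions. In *WAW*, 2007.

[3] B. Bahmani, A. Chowdhury, and A. Goel. Fast incremental and personalized PageRank. *Proceedings of the VLDB Endowment*, 4(3), 2010.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Section 2.8. Oxford University Press, 2013.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 1997.

[6] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, 32(5), 2003.

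[7] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In *FOCS*, 2016.

[9] G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM Transactions on Database Systems*, 30(1), 2005.

[10] P. J. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman-Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79(1), 1999.

[11] D. Fogaras, B. Rácz, K. Csalogány, and T. Sarlós. Towards scaling fully personalized PageRank: Algorithms, lower bounds, and experiments. *Internet Mathematics*, 2(3), 2005.

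[12] C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *Journal of Algorithms*, 53(1), 2004.

[13] D. P. Heyman. A decomposition theorem for infinite stochastic matrices. *Journal of Applied Probability*, 32(4), 1995.

[14] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984. For sign matrices: D. Achlioptas, Database-friendly random projections, *Journal of Computer and System Sciences*, 66(4), 2003.

[15] J. Kelner and A. Mądry. Faster generation of random spanning trees. In *FOCS*, 2009.

[16] P. Lofgren, S. Banerjee, and A. Goel. Personalized PageRank estimation and search: A bidirectional approach. In *WSDM*, 2016.

[17] A. W. Moore and C. G. Atkeson. Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning*, 13, 1993.

[18] T. Schaul, D. Horgan, K. Gregor, and D. Silver. Universal value function approximators. In *ICML*, 2015.

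[19] A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. In *STOC*, 2018.

[20] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

[21] A. Touati and Y. Ollivier. Learning one representation to optimize all rewards. In *NeurIPS*, 2021.

[22] D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

[23] P. Zang, A. Irani, and C. Isbell. Horizon-based value iteration. Technical Report GIT-IC-07-07, Georgia Institute of Technology, 2007.
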